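# Endogenous Innovation in a Vintage Capital Model: Balanced Growth, Growth Traps and Innovation Waves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We let the firm of the Barucci–Gozzi vintage capital model choose the speed of the technology frontier through R&D. The speed lies between two positive bounds, and the discount rate exceeds the largest feasible growth rate. The resulting infinite dimensional control problem need not be concave.

Suppose that vintages are complements, and that innovation neither lowers the marginal product of installed capital nor raises the marginal cost of investing in it. Suppose also that R&D costs are strongly convex and that adjustment costs dominate increasing returns. We prove that there is a unique balanced growth path and that every optimal plan converges to it exponentially, however large the discount rate.

For linear technologies the condition on productivity is sharp. If it fails at any vintage, then for a suitable discount rate, speed bounds and costs, two initial stocks lead to different growth rates forever. For linear technologies with nearly linear R&D costs we also give a sufficient condition for perpetual innovation waves. At every discount rate it is met by a model with quadratic adjustment costs and quality depreciation.

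**Key words:** Vintage Capital, R&D, Spillovers, Turnpike, Innovation Cycles.

**Classifications:** (JEL) C61, C62, E22, O31, O41; (AMS) 49K20, 49K21, 91B62.

## 1 Introduction

In this paper we study a firm that accumulates capital in a continuum of technologies and also decides how fast new ones are invented. We ask whether such a firm settles on balanced growth.

The starting point is [Barucci and Gozzi, 1996]. There capital depends on time and vintage, and the firm invests in every vintage subject to adjustment costs. A constant $\lambda$ fixes the speed at which technologies fall behind the frontier. Under constant returns the problem is solved explicitly, and the solution explains the slow diffusion of new technologies. The authors close with the problem they leave open: to treat complementarities, spillovers and R&D, including the transversality condition and the long run behavior of the Hamiltonian system.

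Later work on this model added concave revenues and anticipated breakthroughs, with progress still exogenous; see [Feichtinger et al., 2006, Faggian et al., 2021] and the survey [Fabbri et al., 2025]. R&D has been combined with vintage capital in models where investment goes to the newest technology. Balanced growth paths of such a model are characterized in [Boucekkine et al., 2000]. In [Boucekkine et al., 2012] the transition under a resource constraint is shown to lead to balanced growth with the constraint binding. We know of no global stability theorem with an endogenous frontier and investment in all vintages.

We make $\lambda$ a control. It multiplies the unbounded operator in the state equation, and concavity is lost. The return to R&D then depends on the whole past and the whole future of the frontier. Under the standing assumptions of Section 2 we obtain three results.

1. *Balanced growth* (Theorem 5.2). Let vintages be complements, let innovation be harmless to existing technologies in the sense of Assumption 2.3, and let R&D costs be strongly convex. Then every optimal plan converges exponentially to one balanced growth path. With quadratic, vintage independent investment costs, diminishing returns are covered as well (Corollary 6.1).
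2. *Growth traps* (Theorem 7.1). For a linear technology, the long run growth rate is independent of history for all the data allowed there if and only if innovation never lowers the productivity of installed capital.
3. *Innovation waves* (Theorem 8.1). Take a linear technology, vintage independent investment costs and nearly linear R&D costs. Under two explicit inequalities, every optimal plan alternates forever between almost no R&D and almost maximal R&D. Examples exist at every discount rate (Proposition 8.2).

The contrast between complementary and substitute inventions goes back to [Young, 1993], and lock-in through technology specific expertise to [Jovanovic and Nyarko, 1996]. Innovation cycles arise from demand externalities in [Shleifer, 1986], from a discrete ladder of techniques in [Boldrin and Levine, 2002], and from implementation delays in [Bambi et al., 2014]. Our waves are optimal and use none of these features.

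The proofs borrow several general ideas. We use lattice comparison [Topkis, 1978] and comparison of a solution with its translates [Berestycki and Nirenberg, 1991]. The rescaling argument is of the kind used in [Poláčik et al., 2007], and the test for singular arcs follows the idea of [Kelley, 1964].

Section 2 describes the model. Sections 3 and 4 reduce it to a problem for the frontier alone. Section 5 proves the turnpike theorem, and Section 6 extends it. Sections 7 and 8 deal with traps and waves. Two technical proofs are in Appendix A.

## 2 The Model

Technologies are indexed by $y\in\mathbb R$. Those with $y\le x(t)$ are known at time $t$, where
$$x(0)=0,\qquad x'(t)=\lambda(t)\in[\lambda_0,\Lambda],\qquad 0<\lambda_0<\Lambda .$$
Here $\lambda_0$ is the rate of progress without R&D. The vintage of a technology is its distance $s=x(t)-y$ from the frontier. Capital evolves according to
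$$\partial_tk+\lambda(t)\partial_sk+\mu k=u(t,s),\qquad k(t,0)=0,\qquad k(0,s)=k_0(s).\tag{1}$$
Equivalently, $K(t,y)=k(t,x(t)-y)$ solves $\partial_tK=-\mu K+u$ below the frontier and vanishes above it.

An *initial stock* $k_0$ is a bounded, nonnegative, Lipschitz function with $k_0(0)=0$. A *plan* is a measurable speed $\lambda$ together with a bounded measurable $u$ for which $k\ge0$. Investment at the instant of invention is discussed in Remark 6.2. The firm maximizes
$$J=\int_0^\infty e^{-\rho t+\gamma x(t)}\Big[F(k(t))-\int_0^\infty e^{-\gamma s}C(s,u(t,s))\,ds-c(\lambda(t))\Big]dt .\tag{2}$$
Thus output $F$, investment costs $C$ and R&D costs $c$ scale with the level of technology, and $\gamma\lambda$ is the growth rate of that level. Throughout, $\mu,\gamma>0$ and $\rho>\gamma\Lambda$.

We write $\|\cdot\|$ for the sup norm and
$$r=\rho+\mu,\qquad \delta(\lambda)=\rho-\gamma\lambda,\qquad \langle v,w\rangle=\int_0^\infty e^{-\gamma s}v(s)w(s)\,ds .$$
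When the frontier advances by $h$, the stock $k$ becomes $S_hk$, which equals $k(s-h)$ for $s>h$ and $0$ otherwise.

**Assumption 2.1** *The map $F:L^\infty_+(0,\infty)\to\mathbb R$ has $F(0)=0$ and a marginal product $f(k)\in L^\infty$, that is,*
$$F(\tilde k)-F(k)=\int_0^1\langle f(k+\theta(\tilde k-k)),\tilde k-k\rangle\,d\theta .$$

*(i) $\|f(\tilde k)-f(k)\|\le L\|\tilde k-k\|$ and $f(k)\ge rp_0$, for constants $L,p_0\ge0$.*

*(ii) There is $g(k)\in L^\infty$ with $\|g(k)\|\le M$ and $\|f(S_hk)(\cdot+h)-f(k)-hg(k)\|\le Mh^2$ for all $h\ge0$. The constant $M$ is uniform on bounded sets of $k$.*

The function $g$ is the effect of innovation on the marginal product of installed capital. Subdividing $[0,h]$ shows that $f(S_hk)(\cdot+h)-f(k)$ is bounded by $Mh$, and that it is nonnegative if $g\ge0$. Integrating (ii) along segments gives
$$e^{\gamma h}F(S_hk)=F(k)+hE(k)+O(h^2),\tag{3}$$
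where $E(0)=0$ and $E(\tilde k)-E(k)=\int_0^1\langle g(k+\theta(\tilde k-k)),\tilde k-k\rangle d\theta$. So $E$ is Lipschitz on bounded sets, and it is nondecreasing if $g\ge0$.

**Assumption 2.2**

*(i) $C$ is measurable, and $C(s,\cdot):\mathbb R\to(-\infty,+\infty]$ is proper and lower semicontinuous. Moreover $C(s,u)-u^2/(2\ell)$ is convex in $u$, where $\ell>0$ and $\ell L<\mu r$.*

*(ii) The function $\Pi(s,p)=\max_u\,(pu-C(s,u))$ is $C^1$ for $s\ge0$, $p\ge p_0$. The maximizer $U=\Pi_p$ is nonnegative there. The functions $\Pi,U,\Pi_s$ are bounded and Lipschitz on $[0,\infty)\times[p_0,N]$ for every $N$.*

*(iii) $c$ is $C^1$, convex and nondecreasing, and $c(\lambda_0)=0$.*

By (i), $U$ is nondecreasing and $\ell$-Lipschitz in $p$. The inequality $\ell L<\mu r$ says that adjustment costs dominate increasing returns. Irreversible investment is the case $C=+\infty$ for $u<0$.

Assumptions 2.1 and 2.2 are standing assumptions. The next one is used only where stated.

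**Assumption 2.3** *$f(k)$ is nondecreasing in $k$, $g\ge0$, and $U(s,p)$ is nondecreasing in $s$ for $p\ge p_0$.*

In words, vintages are complements, innovation does not make installed capital less productive, and a technology does not become harder to install as it matures.

A *linear technology* is $F(k)=\langle a,k\rangle$, where $a\ge0$ is bounded and $a'$ is bounded and Lipschitz. Then $f=a$, $g=a'$ and $L=0$. Productivity relative to the frontier is $\alpha(s)=e^{-\gamma s}a(s)$, which may decrease even when $a'\ge0$. The condition $a'\ge0$ is the analogue of the case $\psi\le1$ in [Barucci and Gozzi, 1996, Section 9].

## 3 The state equation

Let $\mathcal X$ be the set of Lipschitz functions $x:\mathbb R\to\mathbb R$ with slopes in $[\lambda_0,\Lambda]$, and let $\mathcal X_0=\{x\in\mathcal X:x(0)=0\}$. Both sets are convex and closed under maxima and minima. The set $\mathcal X_0$ is compact for locally uniform convergence. The path seen from time $t$ is
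$$x_t(\tau)=x(t+\tau)-x(t),\qquad x_t\in\mathcal X_0 .$$

For a given path $x$, capital $K$ and its shadow price $P$ are defined by
$$\begin{aligned}K(t,y)&=e^{-\mu t}K_0(y)+\int_0^te^{-\mu(t-\tau)}\mathbf 1_{\{y\le x(\tau)\}}U(x(\tau)-y,P(\tau,y))\,d\tau,\\ P(t,y)&=\int_t^\infty e^{-r(\tau-t)}f(k(\tau))(x(\tau)-y)\,d\tau,\qquad y\le x(t),\end{aligned}\tag{4}$$
where $K_0(y)=k_0(x(0)-y)$ is extended by zero. We put $p(t,s)=P(t,x(t)-s)$. The *entire* version of (4) holds for all $t\in\mathbb R$: the term with $K_0$ is dropped and the first integral starts at $-\infty$.

Fix $\eta\in(0,\mu)$ with $\ell L<(\mu-\eta)(r-\eta)$, and set $|\varphi|_t=\sup_\tau e^{-\eta|\tau-t|}|\varphi(\tau)|$. The supremum is over the time interval under consideration. Unless we say otherwise, constants $M$ do not depend on the path or on $c$. Where an initial stock is present, they may depend on its sup and Lipschitz norms.

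**Proposition 3.1**

*(i) Both versions of (4) have a unique bounded solution, with a bound independent of $x$.*

*(ii) Two solutions satisfy*
$$\|\tilde K(t)-K(t)\|+\|\tilde P(t)-P(t)\|\le M\big(|\tilde x-x|_t+e^{-\eta t}\|\tilde K_0-K_0\|\big).$$
*Prices are compared on their common domain. The last term is absent for entire solutions.*

*(iii) $K$ and $P$ are Lipschitz in $y$, uniformly in $t$ and $x$.*

*(iv) Under Assumption 2.3, entire solutions with $x\le\tilde x$ satisfy $K\le\tilde K$ and $P\le\tilde P$.*

The proof is in Appendix A. The marginal benefit of a more advanced frontier at time $t$ will turn out to be
$$B_t[x]=\Pi(0,p(t,0))+\int_0^\infty e^{-\gamma s}\Pi_s(s,p(t,s))\,ds+E(k(t)).\tag{5}$$
The three terms are the profit from investing in the newest technology, the change in investment costs, and the change in the output of installed capital.

For $\xi\in\mathcal X_0$, let $B(\xi)$ be the right side of (5) at $t=0$, computed from the entire solution. An entire solution, restricted to $t\ge0$, solves (4) for some initial stock. Hence Proposition 3.1 gives
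$$|B_t[x]-B(x_t)|\le Me^{-\eta t},\qquad |B(\tilde\xi)-B(\xi)|\le M|\tilde\xi-\xi|_0 .\tag{6}$$
In particular $B$ is continuous on $\mathcal X_0$.

Under Assumption 2.3, $\Pi$ and $\Pi_s$ are nondecreasing in $p$, and $E$ is nondecreasing. By (iv), $B$ is then nondecreasing. Comparing $\tilde\xi$ with $\max(\xi,\tilde\xi)$, we get
$$B(\tilde\xi)-B(\xi)\le M\,|(\tilde\xi-\xi)^+|_0 .\tag{7}$$

## 4 The reward functional and the optimality conditions

Fix $k_0$ and put $\omega_x(t)=e^{-\rho t+\gamma x(t)}$. Let $\Phi(x)$ be the supremum over $u$ of the payoff (2) before R&D costs.

**Proposition 4.1**

*(i) For each $x\in\mathcal X_0$ the unique optimal investment is $u=U(s,p(t,s))$, with $p$ given by (4).*

*(ii) If $x,\tilde x\in\mathcal X_0$ and $|\tilde x(t)-x(t)|\le\varepsilon(1+t)$ for $t\ge0$, then*
$$\Phi(\tilde x)-\Phi(x)=\int_0^\infty\omega_x(t)B_t[x]\,(\tilde x(t)-x(t))\,dt+O(\varepsilon^2).$$

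The proof is in Appendix A. Integrating along a segment gives
$$\Phi(x+\varphi)-\Phi(x)=\int_0^1\!\!\int_0^\infty\omega_{x+\theta\varphi}(t)\,B_t[x+\theta\varphi]\,\varphi(t)\,dt\,d\theta .\tag{8}$$
Define
$$H(m)=\rho m-\gamma\max_{\lambda\in[\lambda_0,\Lambda]}(m\lambda-c(\lambda)).$$
Its slopes lie in $[\delta(\Lambda),\rho]$.

**Theorem 4.2** *An optimal plan exists. Along any optimal plan, the costate*
$$m(t)=\int_t^\infty\frac{\omega_x(\tau)}{\omega_x(t)}\big(B_\tau[x]-\gamma c(\lambda(\tau))\big)d\tau$$
*is bounded, so the transversality condition $\omega_x(t)m(t)\to0$ holds. For almost every $t$, the speed $\lambda(t)$ maximizes $m(t)\lambda-c(\lambda)$, and*
$$m'(t)=H(m(t))-B_t[x].\tag{9}$$

**Proof.** By (8), $\Phi$ is continuous on the compact set $\mathcal X_0$. The R&D cost $\int\omega_xc(x')\,dt$ is lower semicontinuous because $c$ is convex. So a maximizer exists.

The costate is bounded because $B_t$ is bounded and $\delta(\Lambda)>0$. Differentiate the payoff in the direction $\varphi=\tilde x-x$. Using Fubini's theorem,
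$$0\ge\int_0^\infty\omega_x\big[(B_t-\gamma c(\lambda))\varphi-c'(\lambda)\varphi'\big]dt=\int_0^\infty\omega_x\,(m-c'(\lambda))(\tilde\lambda-\lambda)\,dt .$$
Since $\tilde\lambda$ is arbitrary, the maximum condition follows. Differentiating $m$ gives (9). ∎

Later we compare $c$ with a linear cost. For a constant $c_1$, put $\bar b=\delta(\lambda_0)c_1$ and $\tilde c(\lambda)=c(\lambda)-c_1(\lambda-\lambda_0)$. Since $\omega_x'=-\delta(\lambda)\omega_x$,
$$m(t)-c_1=\int_t^\infty\frac{\omega_x(\tau)}{\omega_x(t)}\big(B_\tau[x]-\bar b-\gamma\tilde c(\lambda(\tau))\big)d\tau,\tag{10}$$
$$\int_0^\infty\omega_x\,c(\lambda)\,dt=\int_0^\infty\omega_x\Big(\frac{\bar b}{\gamma}+\tilde c(\lambda)\Big)dt-\frac{c_1}{\gamma}.\tag{11}$$

## 5 The long run equilibrium and the Turnpike property

Let $b(\lambda)$ be the value of $B$ at the straight path $\tau\mapsto\lambda\tau$. In this section Assumption 2.3 holds and $c$ is strongly convex. The maximizer $\hat\lambda(m)$ of $m\lambda-c(\lambda)$ is then nondecreasing and Lipschitz. A *long run equilibrium* is a solution of
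$$H(m)=b(\hat\lambda(m)).\tag{12}$$

A faster path is higher in the future and lower in the past. So the monotonicity of $B$ does not by itself determine the slope of $b$. The next result shows that the past prevails.

**Proposition 5.1** *The function $b$ is nonincreasing. Hence (12) has exactly one solution $m^*$.*

**Proof.** Fix $\lambda<\nu$ in $[\lambda_0,\Lambda]$ and take $k_0=0$. Consider the paths
$$x^{T,\nu}(t)=\lambda t+(\nu-\lambda)(t-T)^+ .$$
For $t\ge0$,
$$(x^{T,\nu})_{T+t}(\tau)=\nu\tau+(\nu-\lambda)(-\tau-t)^+ .$$
Let $G_t(\nu)$ be the value of $B$ at this path. Since $B$ is monotone, $G_t(\nu)$ is nonincreasing in $t$, and $G_t(\nu)\ge b(\nu)$.

We compute $\Phi(x^{T,\nu})-\Phi(x^{T,\lambda})$ in two ways by Proposition 4.1(ii). First vary the final slope from $\lambda$ to $\nu$. Then move the kink from $+\infty$ back to $T$. This gives
$$\int_\lambda^\nu\!\!\int_0^\infty t\,e^{-\delta(\lambda)T-\delta(\nu')t}B_{T+t}[x^{T,\nu'}]\,dt\,d\nu'=(\nu-\lambda)\int_T^\infty\!\!\int_0^\infty e^{-\delta(\lambda)T'-\delta(\nu)t}B_{T'+t}[x^{T',\nu}]\,dt\,dT' .$$
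Multiply by $e^{\delta(\lambda)T}$, let $T\to\infty$ and use (6). We obtain
$$\Psi(\nu):=\int_\lambda^\nu\!\!\int_0^\infty t\,e^{-\delta(\nu')t}G_t(\nu')\,dt\,d\nu'=A(\nu)\Gamma(\nu),$$
where
$$A(\nu)=\delta(\nu)\int_0^\infty e^{-\delta(\nu)t}G_t(\nu)\,dt,\qquad\Gamma(\nu)=\frac{\nu-\lambda}{\delta(\lambda)\delta(\nu)},\qquad\Gamma'(\nu)=\frac1{\delta(\nu)^2}.$$
The function $\Psi$ is $C^1$. Under the probability $\delta(\nu)e^{-\delta(\nu)t}dt$, the functions $t$ and $G_t(\nu)$ have nonpositive covariance. Therefore $\Psi'\le A\Gamma'$, so $A=\Psi/\Gamma$ is nonincreasing. By continuity $A(\lambda^+)=b(\lambda)$. Hence $b(\nu)\le A(\nu)\le b(\lambda)$.

Finally, $H-b\circ\hat\lambda$ is continuous and has slopes at least $\delta(\Lambda)>0$. It therefore has exactly one zero. ∎

Put $\lambda^*=\hat\lambda(m^*)$. Let $(k^*,p^*)$ be the profiles of the entire solution of (4) along $x(t)=\lambda^*t$. By uniqueness they do not depend on time.

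**Theorem 5.2** *Let Assumptions 2.1–2.3 hold and let $c$ be strongly convex. There is $\sigma>0$ such that every optimal plan, from every initial stock, satisfies*
$$|\lambda(t)-\lambda^*|+|m(t)-m^*|+\|k(t)-k^*\|+\|p(t)-p^*\|=O(e^{-\sigma t}).$$
*The stationary plan $\lambda\equiv\lambda^*$, $u=U(s,p^*(s))$ is optimal from $k^*$.*

**Proof.** In this proof $M$ may depend on $c$. Extend an optimal path to $t<0$ with slope $\lambda^*$, and put $m=m^*$ there. Then $\lambda=\hat\lambda(m)$ on $\mathbb R$. By (6) and (9), for $t>0$,
$$|m'(t)-H(m(t))+B(x_t)|\le M_0e^{-\eta t}.\tag{13}$$
Only the constant $M_0$ will depend on the initial stock. Let $z=m-m^*$. We claim that there is $\sigma\in(0,\eta/2)$ such that $e^{\sigma t}z(t)$ is bounded for every optimal plan.

*Step 1: choice of times.* If the claim fails, there are $\sigma_n\downarrow0$ and optimal plans with $\sup_te^{\sigma_nt}|z_n(t)|=\infty$. Given $s_n\ge0$, let $t_n\ge0$ maximize $|z_n(t)|e^{-\sigma_n|t-s_n|}$, and put $d_n=|z_n(t_n)|$. Then
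$$|z_n(t_n+t)|\le d_ne^{\sigma_n|t|}\quad(t\in\mathbb R),\qquad d_ne^{\sigma_nt_n}\ge|z_n(s_n)|e^{\sigma_ns_n}.$$
Each $z_n$ is bounded, and the last quantity can be made arbitrarily large. So we can choose $s_n$ such that $t_n\ge n$ and $M_{0,n}e^{-\eta t_n}\le d_n/n$.

Move the time origin to $t_n$, and denote the resulting paths by $x^n$. We treat the case $z_n(0)=d_n$. The case $z_n(0)=-d_n$ is the same, with the signs of $v_n$ and $W_n$ below reversed.

*Step 2: rescaling.* Set
$$v_n(t)=\frac{m_n(0)-m_n(t)}{d_n},\qquad W_n(t)=\frac{B(x^n_t)-H(m_n(0))}{d_n}.$$
Then $v_n(0)=0$ and $|v_n(t)-1|\le e^{\sigma_n|t|}$. By (13), locally uniformly,
$$|v_n'-W_n|\le\rho|v_n|+o(1).$$
We also have $|\lambda_n(t)-\lambda^*|\le Md_ne^{\sigma_n|t|}$, $H(m^*)=b(\lambda^*)$, and
$$x^n_{t+h}(\tau)-x^n_t(\tau)=\int_t^{t+h}[\lambda_n(t'+\tau)-\lambda_n(t')]\,dt'.$$
By (6), $W_n$ is therefore locally bounded and locally Lipschitz, uniformly in $n$. The same then holds for $v_n$.

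Since $\hat\lambda$ is nondecreasing and Lipschitz,
$$\lambda_n(t'+\tau)-\lambda_n(t')\le Md_n\big(e^{\sigma_n|t'+\tau|}-1+|v_n(t')|\big).$$
Thus (7) gives $W_n(t+h)-W_n(t)\le M\int_t^{t+h}|v_n|+o(1)$ for $h>0$.

Along a subsequence, $v_n\to v$ and $W_n\to W$ locally uniformly, where
$$v\ge0,\qquad v(0)=0,\qquad|v'-W|\le\rho v,\qquad W(t+h)-W(t)\le M\int_t^{t+h}v\quad(h>0).$$

*Step 3: the limit vanishes.* We have $v(t)=W(0)t+o(t)$ and $v\ge0$, so $W(0)=0$. It follows that
$$v'(t)\le\rho v(t)+M\int_0^tv\quad(t>0),\qquad-v'(t)\le\rho v(t)+M\int_t^0v\quad(t<0).$$
Gronwall's lemma gives $v\equiv0$.

*Step 4: contradiction.* We have $|\lambda_n(t)-\lambda_n(0)|\le Md_n|v_n(t)|$. Moreover $v_n\to0$ locally uniformly, and $|v_n|\le1+e^{\eta|t|/2}$. So (6) gives $B(x^n_0)=b(\lambda_n(0))+o(d_n)$. Since $\lambda_n(0)\ge\lambda^*$, Proposition 5.1 gives
$$b(\lambda_n(0))\le b(\lambda^*)=H(m^*)\le H(m_n(0))-\delta(\Lambda)d_n .$$
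Hence $W(0)\le-\delta(\Lambda)<0$. This contradicts Step 3 and proves the claim.

The claim gives the estimates for $m$ and $\lambda$. It also gives $|x_t(\tau)-\lambda^*\tau|=O(|\tau|e^{\sigma|\tau|-\sigma t})$. The estimates for $k$ and $p$ now follow from Proposition 3.1(ii).

Finally, the tail of an optimal plan from time $t$ is optimal from $k(t)$. By Propositions 3.1(ii) and 4.1(i), $\Phi$ is continuous in $k_0$ for the sup norm, uniformly in $x$. Letting $t\to\infty$ shows that the stationary plan is optimal from $k^*$. ∎

Thus output grows in the long run at the rate $\gamma\lambda^*$, whatever the initial stock, provided $F(k^*)>0$.

Diffusion is also present. Proposition 3.1(iv), applied to $x$ and $x+h$, shows that $k^*$ is nondecreasing. The stock weighted by its technology level, $e^{-\gamma s}k^*(s)$, vanishes at $0$ and at infinity. Unless it is zero, it peaks behind the frontier.

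## 6 Diminishing returns and innovation costs

Assumption 2.3 excludes diminishing returns within a vintage. With quadratic costs, a change of the depreciation rate removes this restriction. In the next result the assumptions are imposed on a modified technology, and not on $F$ itself.

**Corollary 6.1** *Let $C(s,u)=qu+\beta u^2$ for $u\in\mathbb R$, with $q\ge0$ and $\beta>0$. Let $c$ be strongly convex and satisfy Assumption 2.2(iii). Suppose that, for some $\zeta\ge0$, the technology $\tilde F(k)=F(k)+\frac\zeta2\langle k,k\rangle$ satisfies Assumption 2.1 with $p_0=q$ and $L<\zeta+2\beta\mu r$. Suppose also that $\tilde f$ is nondecreasing and $\tilde g\ge0$. Then optimal plans exist, and $(\lambda(t),k(t))$ converges exponentially to a limit that does not depend on the plan or the initial stock.*

**Proof.** Follow one technology from the first time $t_y\ge0$ at which it is available. Integration by parts gives
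$$\int_{t_y}^\infty e^{-\rho t}C(K'+\mu K)\,dt=\int_{t_y}^\infty e^{-\rho t}\big[qrK+\beta K'^2+\beta\mu rK^2\big]dt-e^{-\rho t_y}\big[qK+\beta\mu K^2\big]_{t=t_y}.$$
The last term is zero for $y>0$ and is fixed by $k_0$ for $y\le0$.

Define $\tilde\mu\ge\mu$, $\tilde r=\rho+\tilde\mu$ and $\tilde q$ by
$$2\beta\tilde\mu\tilde r=\zeta+2\beta\mu r,\qquad\tilde q\tilde r=qr .$$
As a functional of $(x,K)$, the payoff equals, up to a constant, that of the model with data $(\tilde F,\tilde\mu,\tilde q,\beta)$. That model satisfies Assumptions 2.1–2.3 with $\ell=1/(2\beta)$ and $p_0=\tilde q$. Apply Theorems 4.2 and 5.2 to it. ∎

For example, take
$$F(k)=\langle a,k\rangle+\int_0^\infty e^{-\gamma s}R(k(s))\,ds+\frac12\int_0^\infty\!\!\int_0^\infty e^{-\gamma(s+s')/2}w(s-s')k(s)k(s')\,ds\,ds'.$$
Here $a$ is a nondecreasing profile as in Section 2, and $w\ge0$ is even. The function $R$ is concave, with $R(0)=0$ and $R'$ Lipschitz. The corollary applies, with $\zeta$ the Lipschitz constant of $R'$, when
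$$a(0)+R'(0)\ge rq,\qquad\int_{\mathbb R}e^{\gamma s/2}w(s)\,ds<2\beta\mu r+\operatorname{ess\,inf}(-R'').$$

**Remark 6.2** The boundary control of Barucci and Gozzi can be included when the technology is linear. Let $k(t,0)=u_0(t)$, and charge $\lambda\beta_0u_0^2$ inside the bracket of (2). The factor $\lambda$, absent in their model, makes this a cost per technology invented.

Let $a'\ge0$, let $c$ be strongly convex, and let $C=q(s)u+\beta(s)u^2$. Assume that $q\ge0$ and $\beta$ are nonincreasing, with bounded Lipschitz derivatives, and that $\inf\beta>0$. With $p_0=a(0)/r$, suppose that
$$\beta_0>(\rho+2\mu)\beta(0),\qquad\frac{p_0-q(0)}{\beta(0)}\ge\frac{\mu p_0}{\beta_0}.$$
The second inequality is the counterpart of the diffusion condition obtained from formula (27) of their paper. Then every optimal speed still converges exponentially to a single limit.

Indeed, the boundary investment in technology $y>0$ earns $P(t_y,y)^2/(4\beta_0)$. Since $\partial_tP=rP-a$,
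$$e^{-\rho t_y}P(t_y,y)^2=\int_{t_y}^\infty e^{-\rho t}\big[2aP-(\rho+2\mu)P^2\big]dt .$$
So $\Phi$ is the functional of the model without boundary control and with
$$\Pi(s,p)=\frac{(p-q(s))^2}{4\beta(s)}+\frac{2a(s)p-(\rho+2\mu)p^2}{4\beta_0},$$
minus the term $\int_{y<0}e^{\gamma y}P(0,y)^2/(4\beta_0)\,dy$.

The two inequalities make this $\Pi$ convex in $p$, with $\Pi_p\ge0$ nondecreasing in $s$ for $p\ge p_0$. Thus Assumptions 2.2 and 2.3 hold for its conjugate. The subtracted term changes $B_t$ by $O(e^{-\mu t})$. Hence (13) still holds, and Steps 1–4 apply unchanged.

## 7 Quality depreciation: growth traps

For linear technologies the condition $a'\ge0$ cannot be weakened at any vintage.

**Theorem 7.1** *Fix $\mu,\gamma>0$ and a linear technology with profile $a$. The following are equivalent.*

*(i) $a$ is nondecreasing.*

*(ii) For all $\rho,\lambda_0,\Lambda$ and all costs satisfying the standing assumptions, with $U$ nondecreasing in $s$ and $c$ strongly convex, all optimal plans have the same limiting speed.*

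*If (i) fails, there are such data, with quadratic costs, and two initial stocks from which the optimal speeds are $\lambda\equiv\lambda_0$ and $\lambda\equiv\Lambda$ respectively.*

**Proof.** Theorem 5.2 shows that (i) implies (ii). Suppose that (i) fails, so that $a'<0$ on some interval $[s_1,s_2]$ with $s_1>0$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,s_1]$ and to $1$ on $[s_2,\infty)$. Put $\kappa=-\langle\chi',a'\rangle>0$. Fix $\rho>0$ so small that
$$\frac{\langle\chi',a\rangle}{r}+\frac{\langle a',\chi\rangle}{\mu}=\frac1r\Big\langle\chi,\gamma a+\frac\rho\mu a'\Big\rangle>0 .\tag{14}$$
Take $\lambda_0=\varepsilon$, $\Lambda=2\varepsilon$ and
$$C(s,u)=\beta(u-\chi(s))^2,\qquad c(\lambda)=c_1(\lambda-\varepsilon)+\varepsilon(\lambda-\varepsilon)^2 .$$
Thus $\chi$ is a normal rate of installation, higher for mature technologies. We have $\Pi=\chi p+p^2/(4\beta)$ and $U=\chi+p/(2\beta)$. The $O$-terms below are uniform in $t$, in the path, in $\beta\ge1$ and in small $\varepsilon$.

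Let $k_0$ be the stationary profile of speed $\bar\lambda\in\{\varepsilon,2\varepsilon\}$. Extend the path to $t<0$ with slope $\bar\lambda$, and use the stationary prices for $t<0$. At all times $p=a/r+O(\varepsilon)$. For $t\ge0$, Taylor expansion in (4) gives
$$p(t,s)=\frac{a(s)}r+a'(s)\int_0^\infty e^{-r\tau}x_t(\tau)\,d\tau+O(\varepsilon^2),$$
$$k(t,s)=\frac{\chi(s)}\mu+\chi'(s)\int_0^\infty e^{-\mu\tau}x_t(-\tau)\,d\tau+\frac{a(s)}{2\beta r\mu}+O\Big(\varepsilon^2+\frac{\varepsilon+e^{-\mu s/(2\varepsilon)}}\beta\Big).$$
Inserting these in (5) and integrating by parts in $\tau$,
$$B_t=b_0+\kappa\int_0^\infty\Big[\frac{e^{-\mu\tau}}\mu\lambda(t-\tau)-\frac{e^{-r\tau}}r\lambda(t+\tau)\Big]d\tau+O(\varepsilon^2+\varepsilon/\beta).$$
The constant $b_0$ does not depend on $\varepsilon$, and it differs from (14) by $O(1/\beta)$.

Put $\bar Q=\frac{3\varepsilon}2\big(\frac1\mu+\frac1r\big)$. Choose $c_1$ so that $\bar b=b_0+\rho\kappa\bar Q/(\mu r)$. For large $\beta$ and small $\varepsilon$ we have $c_1>0$.

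Now $B_t-\bar b=O(\varepsilon)$. So in (10) we may replace $\omega_x(\tau)/\omega_x(t)$ by $e^{-\rho(\tau-t)}$, with an error $O(\varepsilon^2)$. Carrying out the integration,
$$m(t)-c_1=\frac\kappa{\mu r}\big(Q(t)-\bar Q\big)+O(\varepsilon^2+\varepsilon/\beta),$$
where
$$Q(t)=\int_0^\infty\big[e^{-\mu\tau}\lambda(t-\tau)+e^{-r\tau}\lambda(t+\tau)\big]d\tau .$$

If $\lambda=2\varepsilon$ before time $t$, then $Q(t)-\bar Q\ge\frac\varepsilon2\big(\frac1\mu-\frac1r\big)$, whatever happens after $t$. If $\lambda=\varepsilon$ before $t$, then $Q(t)-\bar Q\le-\frac\varepsilon2\big(\frac1\mu-\frac1r\big)$.

Also $0\le c'-c_1\le2\varepsilon^2$. Choose $\beta$ large and then $\varepsilon$ small. Then $m(t)>c'(\Lambda)$ in the first case, and $m(t)<c'(\lambda_0)$ in the second. Since $m$ is continuous, Theorem 4.2 shows that there is no first time at which an optimal speed leaves $\bar\lambda$. ∎

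A history of slow innovation leaves much capital at the vintages that further innovation would damage. In this example, that is enough to keep the firm out of R&D forever.

## 8 Innovation waves

Let the technology be linear, and let $C$ be independent of $s$. For $\xi\in\mathcal X_0$, let $k,p$ be the time zero profiles of the entire solution. Then
$$B(\xi)=\Pi(p(0))+\langle a',k\rangle .$$
Define
$$\Theta(\xi)=U(p(0))\,p'(0)+\langle a',k'\rangle .$$
The second term is negative when productivity falls at the vintages over which capital is still building up. It thus records the conflict between obsolescence and diffusion.

**Theorem 8.1** *In this setting, let $c_1>0$ and $\bar b=\delta(\lambda_0)c_1$. Suppose that*
$$\Theta(\xi)<0\ \text{ for all }\xi\in\mathcal X_0,\qquad b(\Lambda)<\bar b<b(\lambda_0).\tag{15}$$
*Then there is $T>0$ with the following property. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, if $\|c'-c_1\|\le\varepsilon'$, every optimal plan from every initial stock satisfies, for all large $t$:*

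- *each of the sets $\{\lambda\le\lambda_0+\varepsilon\}$ and $\{\lambda\ge\Lambda-\varepsilon\}$ has measure at least $1$ in $[t,t+T]$;*
- *the rest of $[t,t+T]$ has measure at most $\varepsilon$.*

The theorem covers linear costs $c$ and nearby strongly convex ones. For all of them, no optimal plan approaches balanced growth.

**Proof.** *Step 1: limit paths.* For $x\in\mathcal X_0$ put
$$\hat m(t)=\int_t^\infty\frac{\omega_x(\tau)}{\omega_x(t)}\big(B(x_\tau)-\bar b\big)d\tau,$$
$$D(x,\varphi)=\int_0^1\!\!\int_{\mathbb R}\omega_{x+\theta\varphi}\,\big[B((x+\theta\varphi)_t)-\bar b\big]\varphi(t)\,dt\,d\theta .$$
Let $\mathcal O$ be the set of $x\in\mathcal X_0$ such that:

(a) $\lambda=\Lambda$ almost everywhere on $\{\hat m>0\}$, and $\lambda=\lambda_0$ almost everywhere on $\{\hat m<0\}$;

(b) $D(x,\varphi)\le0$ for every compactly supported $\varphi$ with $x+\varphi\in\mathcal X$.

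Let $x^n$ be optimal for costs $c_n$ with $\|c_n'-c_1\|\to0$. Let $t_n\to\infty$ so fast that the first error in (6), for the $n$-th initial stock, tends to zero at $t_n$. We claim that every limit $x$ of the paths $x^n_{t_n}$ lies in $\mathcal O$.

Property (a) follows from (6), (10) and the maximum condition. For (b), let $\varphi$ be supported in $[\tau_1,\tau_2]$. On that interval, truncate $x+\varphi$ between the lowest and the highest paths with slopes in $[\lambda_0,\Lambda]$ that agree with $x^n_{t_n}$ at $\tau_1$ and $\tau_2$. This gives admissible modifications of $x^n_{t_n}$ that converge to $x+\varphi$. They do not raise the payoff. Express the change of payoff by (8) and (11), divide by $\omega_{x^n}(t_n)$, and pass to the limit. This gives (b).

The same truncation, with the continuity of $B$, shows that $\mathcal O$ is closed. It is also invariant under $x\mapsto x_t$.

*Step 2: paths in $\mathcal O$ use only the speeds $\lambda_0$ and $\Lambda$.* Suppose not. Then for some $\nu>0$ the set $Z=\{\lambda_0+\nu\le\lambda\le\Lambda-\nu\}$ has positive measure.

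By (a), $\hat m=0$ almost everywhere on $Z$. Since $\hat m'=\delta(\lambda)\hat m-B(x_t)+\bar b$, we get $B(x_t)=\bar b$ almost everywhere on $Z$. After a shift, $0$ is a density point of $Z$ and $B(x)=\bar b$. By (6), $B(x_t)-\bar b=O(h)$ on $I=[-h,h]$.

Let $\varphi$ vanish outside $I$. Let its derivative be $\nu$ on the first half of $Z\cap I$ (in measure), $-\nu$ on the second half, and zero elsewhere. Then $x\pm\varphi\in\mathcal X$ and $0\le\varphi\le\nu h$. By density, $\int\varphi^2\sim\frac23\nu^2h^3$.

Replace $x$ by $x+\theta\varphi$, with $|\theta|\le1$. Since
$$P(t,y)=\int_t^\infty e^{-r(\tau-t)}a(x(\tau)-y)\,d\tau,$$
the price $P$ changes by $O(h^2)$ on the common domain. Capital $K(t,y)$ changes by $O(h^2)$ for $y\notin x(I)$, because the date of invention is then unchanged. It changes by $O(h)$ on the interval $x(I)$, whose length is $O(h)$.

At a time $t\in I$ the frontier is displaced by $\theta\varphi(t)$. Hence $p(t,0)$ changes by $-\theta\varphi(t)\,\partial_sp(t,0)+O(h^2)$. The new capital profile is $k(t,s-\theta\varphi(t))$, with $k$ extended by zero, up to an error $O(h^2)$ in $L^1(e^{-\gamma s}ds)$. Both $k$ and $e^{-\gamma s}a'$ are Lipschitz, and $k(t,0)=0$. Therefore
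$$B((x+\theta\varphi)_t)=B(x_t)-\theta\varphi(t)\,\Theta(x_t)+O(h^2).$$

The identity $\langle a',k'\rangle=-\int(e^{-\gamma s}a')'k\,ds$ and Proposition 3.1 give $\Theta(x_t)=\Theta(x)+O(h)$. Consequently
$$D(x,\varphi)+D(x,-\varphi)=-\Theta(x)\int\omega_x\varphi^2\,dt+O(h^4).$$
This is positive for small $h$, which contradicts (b).

*Step 3: both speeds recur.* By (a) and (15), neither $\lambda_0t$ nor $\Lambda t$ belongs to $\mathcal O$. We claim that, for some $T$, every path in $\mathcal O$ uses each speed for a time at least $2$ in $[0,T]$.

Otherwise, for each $n$, some path in $\mathcal O$ uses one of the speeds for a time less than $2$ in $[0,2n^2]$. It then uses that speed for a time less than $2/n$ in a subinterval of length $2n$. Centering these subintervals and passing to a limit puts $\lambda_0t$ or $\Lambda t$ in $\mathcal O$, which is impossible.

*Step 4: conclusion.* Suppose that the theorem fails for this $T$ and some $\varepsilon$. Then there are $c_n,x^n,t_n$ as in Step 1 for which the conclusion fails on $[t_n,t_n+T]$.

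Along a subsequence, $x^n_{t_n}\to x\in\mathcal O$, and the speeds converge weakly. The limit speed takes only the extreme values, so the speeds converge in $L^1(0,T)$. By Step 3 the conclusion holds for large $n$, a contradiction. ∎

Condition (15) can be met with a nonincreasing profile and a finite useful life, as assumed by Barucci and Gozzi.

**Proposition 8.2** *Let $\rho,\mu,\gamma,\beta>0$ be arbitrary and let $C(u)=\beta u^2$. There are a smooth nonincreasing profile $a$ with compact support, speeds $0<\lambda_0<\Lambda<\rho/\gamma$, and $c_1>0$ for which (15) holds.*

**Proof.** Both $B$ and $\Theta$ are proportional to $1/\beta$. So take $\beta=1/2$, which gives $U(p)=p$.

Start from a smooth nonincreasing profile $a_0$ with compact support. Let it equal $1$ on $[0,s_1]$, where $e^{-\gamma s_1}<\mu/r$. At a small constant speed $\lambda$,
$$p=\frac{a_0}r+\frac{\lambda a_0'}{r^2}+O(\lambda^2),\qquad k=\frac{a_0}{r\mu}-\frac{\lambda\rho\,a_0'}{r^2\mu^2}+O(\lambda^2),$$
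the second formula holding for $s\ge s_1$. The function $b$ for this profile is therefore
$$b^0(\lambda)=\frac1{2r^2}+\frac{\langle a_0',a_0\rangle}{r\mu}-\frac{\lambda\rho}{r^2\mu^2}\langle a_0',a_0'\rangle+O(\lambda^2).$$
The constant term is positive, because $\langle a_0',a_0\rangle\ge-e^{-\gamma s_1}/2$. So we can fix a small $\lambda_0$, put $\Lambda=2\lambda_0$, and choose $c_1$ with $0<b^0(\Lambda)<\bar b<b^0(\lambda_0)$.

Now add a premium for the newest technologies:
$$a(s)=a_0(s)+A\,\pi(s/h).$$
Here $\pi$ is smooth and nonincreasing, with $\pi(0)=1$ and $\pi=0$ on $[1,\infty)$.

A technology stays at vintages $s\le h$ for a time at most $h/\lambda_0$. So, for fixed $A$, the premium changes $p$ and $k$ by $O(h)$, and $k=O(h)$ on $[0,h]$. Hence $b\to b^0$ as $h\to0$, and the second part of (15) persists.

It remains to estimate $\Theta$. For every $\xi\in\mathcal X_0$,
$$p(0)\ge p_*:=\frac{1-e^{-rs_1/\Lambda}}r,\qquad p'(0)\le-\frac A\Lambda e^{-rh/\lambda_0}.$$
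At all times,
$$|\partial_sp(t,s)|\le\frac{\|a_0'\|}r+\frac A{\lambda_0}\mathbf 1_{\{s\le h\}} .$$
We have $k(s)=\int_{\xi^{-1}(-s)}^0e^{\mu\tau}p(\tau,s+\xi(\tau))\,d\tau$. Differentiating the lower limit gives a nonnegative term. Dropping it, we get
$$k'(s)\ge-\frac{\|a_0'\|}{r\mu}-\frac{Ah}{\lambda_0^2}\quad(s\ge0),\qquad k'(s)\ge-\frac h{\lambda_0}\Big(\frac{\|a_0'\|}r+\frac A{\lambda_0}\Big)\quad(s\le h).$$
The profile $a_0$ and the premium are nonincreasing, with total variations $1$ and $A$. So, for fixed $A$ and uniformly in $\xi$,
$$\Theta(\xi)\le-\frac{p_*A}\Lambda+\frac{\|a_0'\|}{r\mu}+O(h).$$
Take $A$ large and then $h$ small. ∎

The two parts of (15) play different roles. The inequalities for $b$ make R&D worth starting after a long stagnation and worth stopping after a long boom. The inequality for $\Theta$ makes any steady intermediate effort worse than a sequence of bursts and pauses.

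## 9 Conclusions

Once the speed of the frontier is chosen by the firm, the long run depends on what innovation does to capital already in place. Under Assumption 2.3 and strongly convex R&D costs, balanced growth is unique and globally attracting, with no need for a small discount rate or a concave problem. If innovation damages installed capital, the initial stock can fix the growth rate forever, or every optimal plan can proceed in waves.

We have not proved that the waves become periodic, and we have not classified all long run behaviors under quality depreciation. We have also kept the discount rate fixed. Letting it respond to consumption would link all vintages through an additional price, and the comparison argument of Section 5 does not cover that case.

## A Appendix

**Proof of Proposition 3.1.**

(i) Work in the space of bounded continuous maps $t\mapsto K(t,\cdot)\in L^\infty_+(\mathbb R)$ that vanish above the frontier. Given such a $K$, the second equation of (4) yields $P\ge p_0$. Since $U\ge0$, the first equation returns an element of the same space. This map is a contraction with constant $\ell L/(\mu r)<1$. The image of $0$ is bounded independently of $x$, and hence so is the fixed point.

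(ii) By comparing both paths with $\max(x,\tilde x)$, we may assume that $\varphi=\tilde x-x\ge0$. Let $\Delta_K(t)$ and $\Delta_P(t)$ be the two norms to be estimated. Since $\|\tilde k-S_\varphi k\|=\Delta_K$, Assumption 2.1 gives
$$\Delta_P(t)\le\int_t^\infty e^{-r(\tau-t)}\big(L\Delta_K(\tau)+M\varphi(\tau)\big)d\tau .$$
For fixed $y$, the times $\tau\le t$ with $x(\tau)<y\le\tilde x(\tau)$ form an interval. If $\tau_1$ is its right end, its length is at most $\varphi(\tau_1)/\lambda_0$. Hence
$$\Delta_K(t)\le e^{-\mu t}\Delta_K(0)+\int_0^te^{-\mu(t-\tau)}\big(\ell\Delta_P(\tau)+M\varphi(\tau)\big)d\tau+M\sup_{\tau\le t}e^{-\mu(t-\tau)}\varphi(\tau).$$
For entire solutions, drop the first term and integrate from $-\infty$. Taking weighted suprema,
$$|\Delta_P|_t\le\frac{L|\Delta_K|_t+M|\varphi|_t}{r-\eta},\qquad|\Delta_K|_t\le e^{-\eta t}\Delta_K(0)+\frac{\ell\,|\Delta_P|_t}{\mu-\eta}+M|\varphi|_t .$$
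The choice of $\eta$ now gives (ii). The constant depends on the initial stocks only through their sup norms.

(iii) The solution for $(x+h,K_0(\cdot-h))$ is $(K,P)(t,y-h)$. Apply (ii).

(iv) Suppose that $K\le\tilde K$. Assumption 2.3 gives
$$f(k)(s)\le f(S_\varphi k)(s+\varphi)\le f(\tilde k)(s+\varphi),$$
and hence $P\le\tilde P$. Since $U$ is nonnegative and nondecreasing in both arguments, the contraction in (i) preserves the order. Iterate from $K=\tilde K=0$. ∎

**Proof of Proposition 4.1.**

(i) We first show that
$$F(\tilde k)\le F(k)+\langle f(k),\tilde k-k\rangle+\tfrac L2\langle\tilde k-k,\tilde k-k\rangle .\tag{16}$$
Restrict $F$ to functions that are constant on the cells of a finite measurable partition. Its gradient for $\langle\cdot,\cdot\rangle$ is the cell average of $f$, which is $L$-Lipschitz in the maximum norm. The Hessian therefore exists almost everywhere and has eigenvalues of modulus at most $L$. It is self-adjoint, so (16) holds for simple functions. Uniform approximation gives the general case.

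Let $u=U(s,P)$, and let $\tilde u$ be another admissible investment. In the variables $(t,y)$, put $d=\tilde u-u$ and $V=\tilde K-K$. For each $y$, Fubini's theorem and Young's convolution inequality give
$$\int e^{-\rho t}fV\,dt=\int e^{-\rho t}Pd\,dt,\qquad\int e^{-\rho t}V^2dt\le\frac1{(\mu+\rho/2)^2}\int e^{-\rho t}d^2\,dt .\tag{17}$$
Also $C(s,\tilde u)\ge C(s,u)+Pd+d^2/(2\ell)$. Together with (16), this shows that the gain from $\tilde u$ is at most
$$\frac12\Big(\frac L{(\mu+\rho/2)^2}-\frac1\ell\Big)\iint e^{-\rho t+\gamma y}d^2\,dt\,dy .$$
The coefficient is negative because $\ell L<\mu r\le(\mu+\rho/2)^2$.

(ii) Suppose first that $\varphi=\tilde x-x\ge0$. By Proposition 3.1, $\Delta_K$ and $\Delta_P$ are $O(\varepsilon(1+t))$. Below, $\simeq$ denotes equality up to $O(\varepsilon^2(1+t)^2e^{\gamma\Lambda t})$. After discounting, such errors integrate to $O(\varepsilon^2)$.

By (3) and Assumption 2.1(i),
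$$e^{\gamma\tilde x}F(\tilde k)-e^{\gamma x}F(k)\simeq e^{\gamma x}\varphi E(k)+\int_{y\le\tilde x}e^{\gamma y}f(\tilde k)(\tilde x-y)\,(\tilde K-K)\,dy .$$
Extend $u$ by zero above $x$. As in the first identity of (17), after discounting and integrating in time we may replace the last integrand by $e^{\gamma y}\tilde P(\tilde u-u)$.

For $y\le\tilde x$ we have $\tilde P\tilde u-C(\tilde x-y,\tilde u)=\Pi(\tilde x-y,\tilde P)$. For $y\le x$,
$$\tilde Pu-C(x-y,u)=\Pi(x-y,P)+u(\tilde P-P)=\Pi(x-y,\tilde P)+O(\Delta_P^2).$$
So, up to $O(\varepsilon^2)$, the difference $\Phi(\tilde x)-\Phi(x)$ is the discounted integral of
$$e^{\gamma x}\varphi E(k)+\int_{y\le x}e^{\gamma y}\big[\Pi(\tilde x-y,\tilde P)-\Pi(x-y,\tilde P)\big]dy+\int_x^{\tilde x}e^{\gamma y}\Pi(\tilde x-y,\tilde P)\,dy .$$
By Assumption 2.2(ii) and Proposition 3.1(ii)–(iii), this expression is $\simeq e^{\gamma x}\varphi B_t[x]$.

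For general $\varphi$, compare both $x$ and $\tilde x$ with $\max(x,\tilde x)$ and subtract. Proposition 3.1 gives
$$|\omega_{\tilde x}B_t[\tilde x]-\omega_xB_t[x]|\le M\varepsilon(1+t)e^{-\delta(\Lambda)t},$$
so the additional error is $O(\varepsilon^2)$. ∎
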